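# NECESSARY AND SUFFICIENT CONDITIONS FOR LIMIT LAWS IN NONCONVEX AND NONSMOOTH STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This article determines when the solution of a sampled stochastic program (an *M*-estimator) has a limit distribution, and which distributions occur. The feasible set and the expected objective are arbitrary, apart from having a well-separated minimizer, and the integrand may be nonconvex and discontinuous. The sampling noise, rescaled about the true solution, is assumed to obey the usual maximal inequality and to have a nondegenerate Gaussian limit. We consider scalar normalizations in the range where this limit holds. The estimator then has a nontrivial limit law if and only if a growth condition holds and the optimal values of certain deterministic perturbations of the program converge. Every limit is the law of the minimizer of the noise plus a homogeneous function, or of the noise over a compact star-shaped set. When the limiting noise is linear, asymptotic normality forces asymptotic linearity. When it is rough, with stationary increments that decorrelate at distinct points, no limit is normal. The proofs rest on a converse to the argmin theorem.

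*Key words and phrases.* Stochastic programming, *M*-estimators, domains of attraction, epi-convergence, cube root asymptotics, asymptotic normality.

**1. Introduction.** Let $z_1,z_2,\dots$ be independent observations with law $P$, let $f(z,v)$ be a real function of an observation and a vector $v\in\mathbb R^k$, and let $S\subset\mathbb R^k$. The program

$$(\mathcal P_0)\qquad \text{minimize }\ \varphi(v)=E f(z,v)\ \text{ over } v\in S$$

is approximated by

$$(\mathcal P_n)\qquad \text{minimize }\ \psi_n(v)=n^{-1}\sum_{i=1}^n f(z_i,v)\ \text{ over } v\in S .$$

Write $v_0,\bar v_n$ for their solutions and $\vartheta_0,\vartheta_n$ for their optimal values. We ask for which programs $(\bar v_n-v_0)/\delta_n$ converges in distribution for suitable numbers $\delta_n$, which limits can arise, and when the limit is normal.

Many sufficient conditions are known. Huber (1967) proved asymptotic normality in the absence of constraints. For smooth equality and inequality constraints, Shapiro (1989) used deterministic perturbation theory to show that the limit minimizes a linear Gaussian term plus a maximum of quadratic forms over the critical cone. Extensions were given by King and Rockafellar (1993), Geyer (1994), Pflug (1995), Cox (2022) and Brunel (2025). For discontinuous integrands, Chernoff (1964) and Kim and Pollard (1990) found cube root rates, with a nonlinear Gaussian process in place of the linear term. All these results derive convergence of the minimizer from the local behaviour of the objective.

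The converse theorems that we know from the literature concern convex criteria on the real line. They are the classification of limit laws of sample quantiles by Smirnov (1949) and its extension to convex *U*-processes by Ferger (2025). In that setting the distribution function of the estimator can be read off from the sign of a derivative. No such formula is available in general.

Our starting point is a remark in Section 4 of Shapiro (1989), where nonnormality of the limit is inferred from its being a nonlinear function of the noise. Nonlinear functions of a normal vector can be normal, so this inference needs a reason. The reason is that *the law of the minimizer of noise plus drift determines the minimizer as a function of the noise*, whatever the drift. For linear noise this is the uniqueness of monotone transport maps [Brenier (1991), McCann (1995)]. For finite feasible sets it underlies the inversion of choice probabilities [Hotz and Miller (1993), Chiong, Galichon and Shum (2016)]. We prove it for general noise and use it to reverse the argmin theorem. This answers the first two questions whenever the rescaled noise obeys a maximal inequality and has a nondegenerate Gaussian limit. We answer the third for linear noise and, by a separate large deviation argument, for rough noise with stationary, decorrelating increments.

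Section 2 gives the assumptions and studies the limiting programs. Section 3 states and proves the main theorems. Section 4 treats smooth constraints, the maximum score estimator and the bootstrap.

We take $v_0=0$. The function $\iota_K$ equals $0$ on $K$ and $+\infty$ elsewhere, $M^+$ is the Moore–Penrose inverse, and $c,C$ are positive constants that may change. The symbol $\Rightarrow$ denotes convergence in distribution. For processes it refers to uniform convergence on balls, in the sense of van der Vaart and Wellner (1996). Estimators are assumed measurable, and expectations of suprema are outer expectations.

Functions $F_n$ *epi-converge* to $F$ if $\liminf F_n(w_n)\ge F(w)$ whenever $w_n\to w$, and each $w$ has a *recovery sequence* $w_n\to w$ with $F_n(w_n)\to F(w)$. Every sequence has an epi-convergent subsequence, with a lower semicontinuous (lsc) limit [Rockafellar and Wets (1998), Theorem 7.6]. We call such limits *cluster points*.

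**2. Regularity conditions and preliminary results.** Separate the objective into a deterministic part and noise:

$$\Phi(v)=\varphi(v)-\vartheta_0+\iota_S(v),\qquad \nu_n(v)=n^{1/2}\{\psi_n(v)-\varphi(v)-\psi_n(0)+\varphi(0)\}.$$

ASSUMPTION A.1. The set $S$ contains $0$ and lies in a ball $\{|v|\le r_0\}$ on which $\varphi$ is finite. Also $\Phi(0)=0$, and $\inf_{|v|\ge r}\Phi(v)>0$ for every $r>0$.

For a consistent estimator, restricting $S$ to a ball loses nothing. No other assumption is made on $\varphi$ or $S$.

Fix $H>0$ and $\kappa\ge0$. Call a positive sequence $\delta_n$ *admissible* if $\delta_n\to0$ and $n\delta_n^\kappa\to\infty$. Put

$$G_n(w)=\delta_n^{-H}\nu_n(\delta_nw),\qquad F_n(w)=n^{1/2}\delta_n^{-H}\Phi(\delta_nw),\qquad X_n=\bar v_n/\delta_n,$$

with $G_n(w)=0$ if $|\delta_nw|>r_0$.

ASSUMPTION A.2. $E\sup_{|v|\le\delta}|\nu_n(v)|\le C\delta^H$ for all $n$ and $0<\delta\le r_0$.

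ASSUMPTION A.3. There is a centred Gaussian process $G$ with continuous paths such that $G_n\Rightarrow G$ for every admissible sequence, and $\operatorname{Var}\{G(w)-G(u)\}>0$ for $w\ne u$.

For Lipschitz integrands $H=1$ and $\kappa=0$, so every null sequence is admissible. For indicator integrands $H=\frac12$ and $\kappa=1$ (see Section 4). Of the estimator we require only that $F_n(X_n)<\infty$ and

$$(G_n+F_n)(X_n)\le\inf(G_n+F_n)+o_p(1).\tag{2.1}$$

Exact solutions of $(\mathcal P_n)$ satisfy this for every $\delta_n$.

Replacing $\delta_n$ by $c\delta_n$ shows that $G(c\,\cdot)$ has the law of $c^HG$. Let $V(w)=\operatorname{Var}G(w)$ and $\Gamma_u(w)=E\,G(u)G(w)$. Let $\mathcal H$ be the reproducing kernel Hilbert space generated by the functions $\Gamma_u$, with norm $\|\cdot\|$. It is invariant under dilations, and its elements satisfy $|h(w)|\le C\|h\|\,|w|^H$.

We call $G$ *rich* if no nonzero signed measure $\tau$, with total mass zero and $\int(1+|w|)^Hd|\tau|<\infty$, has $\int G\,d\tau=0$ a.s. Two-sided Brownian motion is rich, and linear noise is not.

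The next two assumptions are used only in the study of normality.

ASSUMPTION B.1. $G$ has stationary increments: $\operatorname{Var}\{G(w)-G(u)\}=V(w-u)$.

ASSUMPTION B.2. If $H<1$, then $V(x+tw)+V(x-tw)-2V(x)=o(t^{2H})$ as $t\downarrow0$, for all $w$ and all $x\ne0$.

Under B.1 the function $V^{1/2}$ is subadditive, so $H\le1$. Homogeneity of $V$ and uniqueness of the spectral representation [Yaglom (1957)] leave two cases. If $H=1$, then $G(w)=Z'w$ with $Z\sim N(0,\Psi)$ and $\Psi$ nonsingular. If $H<1$, then

$$V(w)=\int|e^{i\omega'w}-1|^2\,\Delta(d\omega),\qquad \Delta(d\omega)=\rho^{-1-2H}d\rho\,\sigma(d\theta)\tag{2.2}$$

in polar coordinates $\omega=\rho\theta$. Here $\sigma$ is a finite symmetric measure on the sphere whose support spans $\mathbb R^k$.

In the second case $V(w)=c\int|\theta'w|^{2H}d\sigma$. By dominated convergence, B.2 holds if $\sigma$ gives no mass to any hyperplane through the origin, and in particular if $k=1$. Also $\operatorname{Var}\int G\,d\tau=\int|\hat\tau|^2d\Delta$, so $G$ is rich if $\sigma$ has full support.

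The first proposition is a variant of Lemma 2.6 of Kim and Pollard (1990).

PROPOSITION 2.1. *Under A.3, for every proper lsc function $F$, almost surely $G+F$ has at most one minimizer.*

PROOF. It suffices to minimize over a closed ball $B$ on which $F$ is somewhere finite. For $h\in\mathcal H$, the concave function $t\mapsto\min_B(G+F+th)$ is differentiable outside a countable set. By Fubini's theorem it is a.s. differentiable at some fixed $t$, and hence, by the Cameron–Martin theorem, at $t=0$. Thus $h$ is a.s. constant on the set of minimizers. The countably many functions $\Gamma_u$ with $u$ rational separate points. $\square$

PROPOSITION 2.2. *Let $G$ be any random real function, and let $F_1,F_2$ be nonrandom Borel functions with values in $(-\infty,\infty]$. Suppose that, almost surely, $Y_i$ minimizes $G+F_i$ and $F_i(Y_i)<\infty$, for $i=1,2$. If $Y_1$ and $Y_2$ have the same law, then a.s. $Y_2$ also minimizes $G+F_1$.*

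PROOF. Equality of the laws makes all four variables $F_i(Y_j)$ finite. With $D=F_1-F_2$,

$$\{(G+F_1)(Y_2)-(G+F_1)(Y_1)\}+\{(G+F_2)(Y_1)-(G+F_2)(Y_2)\}=D(Y_2)-D(Y_1).$$

Both braces are nonnegative. Hence $\arctan D(Y_2)-\arctan D(Y_1)$ is nonnegative. It has mean zero, so it vanishes a.s., and so do both braces. $\square$

A *drift* is an lsc function $F:\mathbb R^k\to[0,\infty]$ with $F(0)=0$ such that, for some $\beta>H$,

$$F(w)\ge c|w|^\beta\qquad\text{for }|w|>C.\tag{2.3}$$

Choose $H'>H$ smaller than the exponents $\beta$ of the drifts under discussion. Let $\mathbb B$ be the separable Banach space of continuous functions $g$ with $g(w)=o(|w|^{H'})$ at infinity, normed by $\|g\|_{\mathbb B}=\sup|g(w)|/(1+|w|)^{H'}$. Summing A.2 over dyadic shells gives

$$E\sup_{|w|\ge L}|G_n(w)|/|w|^{H'}\le CL^{H-H'}.\tag{2.4}$$

Self-similarity gives the same bound for $G$, so $G\in\mathbb B$ a.s.

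Besides the Cameron–Martin theorem, we use three standard facts [Bogachev (1998)]. The support of $G$ is the closure of $\mathcal H$ in $\mathbb B$. The norm $\|G\|_{\mathbb B}$ has Gaussian tails. If $O\subset\mathbb B$ is open and contains $h\in\mathcal H$, then

$$P(G/r\in O)\ge\tfrac12\exp(-r^2\|h\|^2/2)\qquad\text{for large }r.\tag{2.5}$$

For a drift $F$ and $g\in\mathbb B$, let $m_F(g)$ be the minimum of $g+F$ and $T_F(g)$ the set of minimizers. As $g$ ranges over a bounded set, $T_F(g)$ stays in a fixed ball. It follows that $m_F$ is locally Lipschitz and $T_F$ is upper semicontinuous. If $T_F(g)=\{x\}$, the derivative of $m_F(g+th)$ at $t=0$ is $h(x)$. By Proposition 2.1, $T_F(G)$ is a.s. a single point. We denote its law by $\mu_F$.

PROPOSITION 2.3. *Two drifts satisfy $\mu_{F_1}=\mu_{F_2}$ if and only if $m_{F_1}=m_{F_2}$ on $\mathcal H$. In that case $T_{F_1}(G)=T_{F_2}(G)$ and $m_{F_1}(G)=m_{F_2}(G)$ a.s., and if $G$ is rich, then $F_1=F_2$.*

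PROOF. Put $d=m_{F_1}-m_{F_2}$. If the laws agree, Propositions 2.1 and 2.2 give $T_{F_1}(G)=T_{F_2}(G)$ a.s. Fix $h\in\mathcal H$. By the Cameron–Martin and Fubini theorems, almost surely $T_{F_1}(G+th)$ and $T_{F_2}(G+th)$ are the same singleton for almost all $t$. The locally Lipschitz function $t\mapsto d(G+th)$ therefore has derivative zero almost everywhere. By continuity, $d(g+h)=d(g)$ throughout the support of $G$. At $g=0$ this gives $d(h)=0$.

Conversely, if $d=0$ on $\mathcal H$, then $d=0$ on its closure. Differentiating $d(G+th)$ at $t=0$ gives $h(T_{F_1}(G))=h(T_{F_2}(G))$ for all $h\in\mathcal H$, so the minimizers coincide.

If $G$ is rich, the Hahn–Banach theorem shows that $\mathcal H$ and the constants span a dense subspace of $\mathbb B$. Then $d=0$ on $\mathbb B$. By lower semicontinuity, any drift is recovered from $F(w)=\lim_{L\to\infty}m_F(L\min\{|\cdot-w|,1\})$. $\square$

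**3. Limit theorems.** The first result is the converse argmin theorem. It requires neither Gaussian noise nor independent sampling.

THEOREM 3.1. *Let $G_n\Rightarrow G$ be any random real functions on $\mathbb R^k$, where $G$ has continuous paths and satisfies the conclusion of Proposition 2.1. Let $F_n$ be arbitrary nonrandom functions with values in $(-\infty,\infty]$. Let $X_n$ satisfy (2.1) and $F_n(X_n)<\infty$. If $X_n$ converges in distribution, then there is a proper lsc function $F$ such that $G+F$ a.s. has exactly one minimizer $X$, and $(G_n,X_n)\Rightarrow(G,X)$.*

In the remaining theorems, A.1–A.3 hold and $\delta_n$ is admissible. A limit law is *nontrivial* if it is not concentrated at the origin. Define

$$R(t)=\sup\{|v|:\Phi(v)\le t|v|^H\},$$

which decreases to $0$ as $t\downarrow0$ by A.1. The growth condition is

$$R(2t)=O(R(t))\ \text{ as }t\downarrow0,\qquad\text{and}\qquad \delta_n\asymp R(n^{-1/2}).\tag{3.1}$$

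THEOREM 3.2. *The sequence $\bar v_n/\delta_n$ has a nontrivial limit law if and only if (3.1) holds and the nonrandom optimal values $\inf(F_n+h)$ converge for every $h\in\mathcal H$. In that case every cluster point $F$ of $F_n$ is a drift, and*

$$\big(G_n,\ \bar v_n/\delta_n,\ n^{1/2}\delta_n^{-H}\{\vartheta_n-\psi_n(0)\}\big)\Rightarrow\big(G,\ T_F(G),\ m_F(G)\big).\tag{3.2}$$

A *profile* is a drift of one of the following two types.

(I) $F$ is positively homogeneous of degree $\alpha>H$, positive off the origin and finite at some nonzero point. We put $\gamma=1/\{2(\alpha-H)\}$.

(II) $F=\iota_K$, where $K\ne\{0\}$ is compact and star-shaped about the origin. We put $\gamma=0$.

THEOREM 3.3. *Suppose that $\bar v_n/\delta_n\Rightarrow X$ and the law of $X$ is nontrivial. Then this law is $\mu_F$ for a profile $F$ with $\gamma\kappa\le1$, and $\delta_n$ is regularly varying with index $-\gamma$. If $\gamma>0$, then*

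$$-\log P(|X|>x)\asymp x^{1/\gamma}\qquad\text{as }x\to\infty.\tag{3.3}$$

*Conversely, for every profile with $\gamma\kappa\le1$, the law $\mu_F$ is the limit for some program with the same noise $\nu_n$ and some admissible sequence.*

For rich noise and for linear noise, the domains of attraction have a simpler description.

THEOREM 3.4. (a) *Let $G$ be rich, and let $F$ be a profile of type* (I) *and degree $\alpha$. Then $\bar v_n/\delta_n\Rightarrow\mu_F$ if and only if there is a function $U$, regularly varying at $0$ with index $\alpha$, such that*

$$\Phi(\delta\,\cdot)/U(\delta)\ \text{ epi-converges to }F\text{ as }\delta\downarrow0,\qquad n^{1/2}\delta_n^{-H}U(\delta_n)\to1.\tag{3.4}$$

(b) *Let $G$ be linear, and put $\vartheta(\zeta)=\inf_{v\in S}\{\varphi(v)+\zeta'v\}$. Then $\bar v_n/\delta_n$ has a nontrivial limit law if and only if $n^{1/2}\delta_n^{-1}\{\vartheta(n^{-1/2}\zeta)-\vartheta_0\}$ converges for every $\zeta$, to a finite function of $\zeta$ that is not identically zero.*

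In the last theorem, normal laws may be singular.

THEOREM 3.5. *Suppose in addition that B.1 and B.2 hold, and that $\bar v_n/\delta_n$ has a nontrivial limit law $\mu$.*

(a) *If $H=1$, let $Z_n$ be the vector of values of $G_n$ at the coordinate unit vectors. Then $\mu$ is normal if and only if $\bar v_n/\delta_n=-MZ_n+o_p(1)$ for a symmetric positive semidefinite matrix $M$.*

(b) *If $H<1$, then $\mu$ is not normal.*

The proofs use three lemmas. The first is the familiar direct half of the argmin theorem.

LEMMA 3.1. *Let $G_n,G,F_n,X_n$ be as in Theorem 3.1, with $X_n$ merely tight. If $F_n$ epi-converges to a proper function $F$, then $G+F$ a.s. has a unique minimizer $X$, and*

$$(G_n,X_n,\inf(G_n+F_n))\Rightarrow(G,X,(G+F)(X)).$$

PROOF. Every subsequence has a further subsequence along which $(G_n,X_n)\Rightarrow(G,X)$ for some $X$. By almost sure representation we may take this convergence, and that of the error in (2.1), to be almost sure. For any $w$, with recovery sequence $w_n$,

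$$(G+F)(X)\le\liminf(G_n+F_n)(X_n)\le\limsup(G_n+F_n)(X_n)\le\lim(G_n+F_n)(w_n)=(G+F)(w).$$

Thus $X$ is the minimizer, and the choice $w=X$ gives convergence of the values. $\square$

LEMMA 3.2. *The following are equivalent.*

(i) *$X_n$ is tight and no subsequence tends to $0$ in probability.*

(ii) *$R(cn^{-1/2})=O(\delta_n)$ for every $c>0$, and $\delta_n=O(R(c_0n^{-1/2}))$ for some $c_0>0$.*

(iii) *Condition (3.1) holds.*

*They imply that, for large $n$, the $F_n$ satisfy (2.3) with constants independent of $n$.*

PROOF. Note that $R(cn^{-1/2})/\delta_n=\sup\{|w|:F_n(w)\le c|w|^H\}$.

Assume (i). If the first part of (ii) fails, then along a subsequence there are points $u_n$, of norm $d_n$, such that

$$d_n/\delta_n\to\infty,\qquad n^{1/2}\Phi(u_n)\le cd_n^H,\qquad u_n/d_n\to e.$$

Since $d_n\le R(cn^{-1/2})\to0$, the scale $d_n$ is admissible, and $d_n^{-H}\nu_n(u_n)\Rightarrow G(e)$. Tightness gives $\nu_n(\bar v_n)=O_p(\delta_n^H)=o_p(d_n^H)$. By (2.1) and $\Phi\ge0$, we get $d_n^{-H}\nu_n(u_n)\ge-c+o_p(1)$. Then $G(e)\ge-c$ a.s., which is impossible.

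For the second part, there is $\varepsilon>0$ with $\liminf P(|X_n|\ge\varepsilon)>0$, while $F_n(X_n)\le-G_n(X_n)+o_p(1)=O_p(1)$. So for all large $n$ some $w$ has $|w|\ge\varepsilon$ and $F_n(w)\le C$. This proves (ii).

Assume (ii). For small $t$ choose $n$ with $c_0n^{-1/2}\le t\le2c_0n^{-1/2}$. Then $R(2t)\le R(4c_0n^{-1/2})\le CR(t)$, and (iii) follows.

Assume (iii). As $R$ is positive, bounded and nondecreasing, $R(st)\le Cs^pR(t)$ for some $p>0$ and all $t>0$, $s\ge1$. Hence

$$|w|\le C\max\{1,F_n(w)/|w|^H\}^p,$$

which gives (2.3) with $\beta=H+1/p$. Tightness follows from this, (2.4) and $(G_n+F_n)(X_n)\le o_p(1)$. There are also points $w_n$ with $|w_n|\asymp1$ and $F_n(w_n)\le|w_n|^H$. If $X_n\to0$ in probability along a subsequence, we may assume $w_n\to e\neq0$. Then (2.1) gives $G(e)\ge-|e|^H$ a.s., again impossible. $\square$

LEMMA 3.3. *For any $G$ satisfying A.3 and any profile $F$ of type* (I), *condition (3.4) implies $X_n\Rightarrow\mu_F$.*

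PROOF. Clearly $F_n$ epi-converges to $F$. Since $F$ has a positive lower bound on the unit sphere, $\Phi(v)\ge cU(|v|)$ for small $v\neq0$. The function $W(\delta)=\delta^{-H}U(\delta)$ is regularly varying with positive index, and $W(\delta_n)\sim n^{-1/2}$. For large $n$, the inequality $\Phi(v)\le cn^{-1/2}|v|^H$ with $v\ne0$ thus implies $W(|v|)\le CW(\delta_n)$. Potter's bounds give $|v|=O(\delta_n)$, which is the first part of Lemma 3.2(ii). A recovery sequence at a nonzero point where $F$ is finite gives the second part. Now apply Lemma 3.1. $\square$

PROOF OF THEOREM 3.1. Choose a closed ball $B$ with $P(X_n\in B)\ge\frac12$ for all $n$. By (2.1), $\inf_BF_n$ is finite for large $n$, and we subtract it from $F_n$. Any cluster point $F$ is then at most $0$ somewhere in $B$. If $F(w)=-\infty$, comparison with a recovery sequence gives $F_n(X_n)\to-\infty$ in probability along the subsequence. This contradicts $P(F_n(X_n)\ge0)\ge\frac12$, so $F$ is proper.

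By Lemma 3.1, every subsequence of $(G_n,X_n)$ has a further subsequence converging to $(G,\operatorname{argmin}(G+F))$ for some cluster point $F$. All these minimizers have the same law. By Proposition 2.2 and uniqueness, any two of them are a.s. the same function of $G$. $\square$

PROOF OF THEOREM 3.2. By Lemma 3.2, (3.1) is necessary, so assume it. Every cluster point $F$ is then a drift. Along the corresponding subsequence, (3.2) holds by Lemma 3.1. Along the same subsequence $\inf(F_n+h)\to m_F(h)$ for $h\in\mathcal H$, by epi-convergence and the uniform bound (2.3).

Thus $X_n$ converges in law exactly when all cluster points have the same $\mu_F$. The optimal values converge exactly when all cluster points have the same $m_F$ on $\mathcal H$. These statements are equivalent by Proposition 2.3. The limit is nontrivial by Lemma 3.2. $\square$

PROOF OF THEOREM 3.3. For indices $n,n'$ and $c_n=\delta_{n'}/\delta_n$,

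$$F_{n'}(w)=(n'/n)^{1/2}c_n^{-H}F_n(c_nw).\tag{3.5}$$

Take $n'=\lfloor tn\rfloor$ with $t>0$. By (3.1), every subsequence has a further subsequence along which $c_n\to c\in(0,\infty)$ and $F_n$ epi-converges to some $F$. Then $t^{1/2}c^{-H}F(c\,\cdot)$ is also a cluster point, so its minimizer has the law of $X$. By self-similarity, $\mu_{t^{1/2}F}$ is the law of $cX$.

Because $m_{sF}(h)=s\,m_F(h/s)$, Proposition 2.3 shows that $\mu_{t^{1/2}F}$ does not depend on the cluster point $F$. As $X$ is nontrivial, $c$ depends only on $t$. Hence $\delta_{\lfloor tn\rfloor}/\delta_n$ converges for each $t$. It follows that $\delta_n$ is regularly varying, with $c=t^{-\gamma}$ for some $\gamma$ and $\delta_{n+1}/\delta_n\to1$ [Bingham, Goldie and Teugels (1987), Section 1.9]. Admissibility gives $\gamma\ge0$ and $\gamma\kappa\le1$. We have also shown that

$$T_F(G/r)\ \text{ has the law of }\ r^{-2\gamma}X,\qquad r>0.\tag{3.6}$$

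A cluster point need not be homogeneous, so we pass to its hull

$$\hat F(w)=\sup_{h\in\mathcal H}\{m_F(h)-h(w)\}.$$

The hull is lsc, satisfies $0\le\hat F\le F$, and has $\inf(\hat F+h)=m_F(h)$ for $h\in\mathcal H$. Taking $h=-\Gamma_w/\|\Gamma_w\|$ gives $\hat F(w)\ge V(w)^{1/2}-C$, so its zero set is bounded. Forming the hull preserves order and commutes with dilations and positive multiples. All cluster points have the same hull by Proposition 2.3. Therefore

$$\hat F(w)=t^{1/2+\gamma H}\hat F(t^{-\gamma}w),\qquad t>0 .$$

If $\gamma>0$, then $\hat F$ is homogeneous of degree $H+1/(2\gamma)$ and positive off the origin. If $\gamma=0$, then $\hat F=\iota_K$ for a compact set $K$. In both cases $\hat F$ is a drift and $\mu_{\hat F}=\mu_F$. Since this law is nontrivial, $\hat F$ is finite at some nonzero point.

To see that $K$ is star-shaped, fix $s\in(0,1)$ and let $n'$ be the first index after $n$ with $\delta_{n'}\le s\delta_n$. Then $c_n\to s$, and (3.5) gives $F_{n'}\ge F_n(c_n\,\cdot)$. Passing to cluster points and then to hulls yields $\iota_K\ge\iota_K(s\,\cdot)$, that is, $sK\subset K$.

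For (3.3), replace $F$ by $\hat F$. Since $T_F(0)=\{0\}$, upper semicontinuity and (3.6) give, for large $r$,

$$P(|X|>r^{2\gamma})\le P(\|G\|_{\mathbb B}>cr)\le e^{-c'r^2}.$$

Next take $w\ne0$ with $F(w)<\infty$, and let $h$ be a large negative multiple of $\Gamma_w$. Then $m_F(h)<0$, so for $g$ near $h$ the set $T_F(g)$ avoids a fixed ball $\{|x|\le\varepsilon\}$. By (2.5), $P(|X|>\varepsilon r^{2\gamma})\ge e^{-Cr^2}$ for large $r$.

It remains to realize each profile. Adding a nonrandom function to $f$ and changing $S$ leave $\nu_n$ unchanged, so we may prescribe $\Phi$. For type (I), take $\Phi(v)=F(v)/\log(1/|v|)$ on a small ball, with

$$U(\delta)=\delta^\alpha/\log(1/\delta),\qquad\delta_n=(\gamma n^{-1/2}\log n)^{2\gamma}.$$

This sequence is admissible when $\gamma\kappa\le1$, and Lemma 3.3 applies.

For type (II), let $N(w)=\inf\{s>0:w\in sK\}$. Take $S=\varepsilon K$ with $\varepsilon$ small, $\Phi=e^{-1/N}$ on $S$, and $\delta_n=2/\log n$. On $S/\delta_n$,

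$$F_n(w)=\delta_n^{-H}n^{\{1-1/N(w)\}/2}.$$

This tends to $0$ where $N<1$, and to $\infty$ uniformly where $N\ge1+\eta$, for each $\eta>0$. So $F_n$ epi-converges to $\iota_K$. Moreover $F_n\ge n^{1/4}\delta_n^{-H}$ where $N\ge2$. Hence Lemma 3.2(ii) holds, and Lemma 3.1 applies. $\square$

PROOF OF THEOREM 3.4. (a) Sufficiency is Lemma 3.3. Conversely, suppose $X_n\Rightarrow\mu_F$. This law is nontrivial, since $G(w)+F(w)<0$ with positive probability for some $w$. By Theorem 3.2 and Proposition 2.3, every cluster point and its hull equal $F$. So $F_n$ epi-converges to $F$, and $\delta_n$ is regularly varying with index $-1/\{2(\alpha-H)\}$.

Let $n(\delta)=\min\{n:\delta_n\le\delta\}$. This asymptotic inverse is regularly varying at $0$ with index $-2(\alpha-H)$, and satisfies $\delta_{n(\delta)}\sim\delta$ and $n(\delta_n)\sim n$. Thus $U(\delta)=\delta^Hn(\delta)^{-1/2}$ satisfies (3.4).

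(b) Here $H=1$, the space $\mathcal H$ consists of the linear functions, and the quantity in the statement is $\inf_w\{F_n(w)+\zeta'w\}$. By Theorem 3.2 we need only show that its convergence to a finite nonzero function implies (3.1).

Boundedness for each $\zeta$ gives $F_n(w)\ge(c+1)|w|-C_c$ for each $c>0$. This yields the first part of Lemma 3.2(ii). A nonzero limit at $\zeta$ is negative, and provides points with $F_n(w_n)+\zeta'w_n\le-\varepsilon$. They satisfy $|w_n|\ge\varepsilon/|\zeta|$ and $F_n(w_n)\le|\zeta||w_n|$, which yields the second part. $\square$

PROOF OF THEOREM 3.5. Suppose that $\mu=\mu_F=N(a,\Sigma)$, with $F$ a profile and $X=T_F(G)$. Since $G(X)\le0$ a.s., $X$ is not a nonzero constant. So $\Sigma\ne0$ and $F$ is of type (I). By (3.3), $\gamma=\frac12$ and $\alpha=1+H$.

(a) Here $G(w)=Z'w$. The matrix $M=\Psi^{-1/2}(\Psi^{1/2}\Sigma\Psi^{1/2})^{1/2}\Psi^{-1/2}$ satisfies $M\Psi M=\Sigma$. The vector $a-MZ$ has law $\mu$ and minimizes

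$$Z'w+\tfrac12(w-a)'M^+(w-a)\qquad\text{over } w\in a+\operatorname{range}M.$$

Propositions 2.1 and 2.2 give $X=a-MZ$, and $Z'X\le0$ forces $a=0$. Now (3.2) gives $X_n+MZ_n\to0$ in probability. The converse is immediate.

(b) We derive a contradiction in five steps. Write $T=T_F$ and $L=\operatorname{range}\Sigma$. Let $I(x)=\frac12x'\Sigma^+x$ on $L$, and $I=\infty$ off $L$. By (3.6), $T(G/r)$ has the law of $X/r$. With $\Delta$ as in (2.2), define

$$b_x(w)=\int_{1\le|\omega|\le2}\{1-\cos\omega'(w-x)\}\,\Delta(d\omega).$$

By the Cauchy–Schwarz inequality, $b_x-b_x(0)$ belongs to $\mathcal H$, with norm bounded in $x$. We ignore the additive constant. Since $\int_1^2(1-\cos\rho s)\,d\rho\ge c\min(s^2,1)$ and the support of $\sigma$ spans $\mathbb R^k$,

$$b_x(x)=0,\qquad b_x(w)\ge c\min(|w-x|^2,1).\tag{3.7}$$

*Step 1. If $h\in\mathcal H$ and $x\in T(h)$, then $I(x)\le\frac12\|h\|^2$.*

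Indeed, $T(h+\varepsilon b_x)=\{x\}$ for $\varepsilon>0$. For a closed ball $B$ centred at $x$, upper semicontinuity and (2.5) give

$$-\inf_BI\ \ge\ \limsup_{r\to\infty}r^{-2}\log P(X/r\in B)\ \ge\ -\tfrac12\|h+\varepsilon b_x\|^2 .$$

Shrink $B$ and let $\varepsilon\to0$. In particular $T(h)\subset L$. Approximating $G$ by elements of $\mathcal H$ shows that $X\in L$ a.s. Hence $a\in L$, and $F$ is finite almost everywhere on $L$.

*Step 2. A convex event.*

Choose $x\in L\setminus\{0\}$ with $F(x)<\infty$, and with $x'\Sigma^+a>0$ if $a\ne0$. Let $e$ minimize $F(w)+C|w-x|$ over $L$. For large $C$ the point $e$ is close to $x$, so

$$e\ne0,\qquad e'\Sigma^+a\ge0,\qquad F(w)\ge F(e)-C|w-e|\quad(w\in L).$$

Let $p=8/H$, and let $r$ be a large integer. The normal density on $L$ gives

$$P(|T(G/r)-e|\le r^{-p})\ge c\,r^{-pk}e^{-r^2I(e)}.$$

By B.1, $\sup_{|w-e|\le r^{-p}}|G(w)-G(e)|$ has the law of $r^{-8}\sup_{|w|\le1}|G(w)|$. It therefore exceeds $r^{-6}$ with probability at most $e^{-cr^4}$. Consequently, with $q=pk+1$, the function $g=G/r$ satisfies

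$$(g+F)(u)\ge(g+F)(e)-r^{-6}\tag{3.8}$$

for all $u$, with probability at least $r^{-q}e^{-r^2I(e)}$.

Suppose that $h\in\mathcal H$ satisfies (3.8) for all $u$. Any $x\in T(h+r^{-2}b_e)$ then has $b_e(x)\le r^{-4}$, so $|x-e|\le Cr^{-2}$. Step 1 gives

$$\|h\|\ge\{2I(e)\}^{1/2}-Cr^{-2}.\tag{3.9}$$

Closed balls in $\mathcal H$ are weakly compact. After increasing $C$, finitely many of the constraints (3.8), say those with $u\in A_r$, therefore already imply (3.9). Fix a sequence $w_j$ such that $(w_j,F(w_j))$ is dense in the finite part of the graph of $F$, and include $w_1,\dots,w_r$ in $A_r$.

*Step 3. Lagrange multipliers.*

The constraints indexed by $A_r$ can be met in $\mathcal H$, because on a finite set $G$ a.s. agrees with an element of $\mathcal H$. Let $h_r$ be their solution of least norm. By the Kuhn–Tucker conditions,

$$h_r=\int(\Gamma_u-\Gamma_e)\,\lambda_r(du),$$

where $\lambda_r$ is a nonnegative measure carried by the active constraints. Put $Y_r=\int\{G(u)-G(e)\}\lambda_r(du)$. If $h_r+G/r$ satisfies the constraints, then $G(u)\ge G(e)$ at every active $u$. The Cameron–Martin formula thus gives

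$$r^{-q}e^{-r^2I(e)}\le e^{-r^2\|h_r\|^2/2}E_r,\qquad E_r=E\big[e^{-rY_r};\ G(u)\ge G(e)\text{ on }\operatorname{supp}\lambda_r\big]\le1 .$$

Together with (3.9), this shows that

$$\|h_r\|^2\to2I(e)\qquad\text{and}\qquad E_r\ge c\,r^{-q}.\tag{3.10}$$

Pass to a subsequence along which $h_r$ converges weakly to $h$. The constraints at the $w_j$ show that $e\in T(h)$. By Step 1, $\|h\|^2\ge2I(e)>0$, so the convergence is strong and $h\ne0$.

By (3.7),

$$\int\min(|u-e|^2,1)\,\lambda_r(du)\le C\langle h_r,b_e\rangle\le C .$$

The active points stay in a bounded set, by (2.3). Along a further subsequence, $\lambda_r$ converges vaguely on $\mathbb R^k\setminus\{e\}$ to a measure $\lambda$. Its support, taken in $\mathbb R^k\setminus\{e\}$, consists of limits of active points. As $F$ is lsc, $\operatorname{supp}\lambda\subset T(h)$.

*Step 4. The support of $\lambda$ is finite.*

Let $g=\sum c_i\Gamma_{x_i}$, where the $x_i$ are distinct and $\sum c_i=0$. Then $g(w)$ equals $-\frac12\sum c_iV(w-x_i)$ plus a constant, so B.2 gives

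$$g(x_i+tw)+g(x_i-tw)-2g(x_i)=-c_iV(w)t^{2H}+o(t^{2H}).\tag{3.11}$$

In particular, the variables $G(u_i)-G(e)$ are linearly independent for distinct points $u_i\ne e$.

Suppose that $\operatorname{supp}\lambda$ contains $N>q$ points $u_i$. Take continuous functions $\chi_i$ with values in $[0,1]$ and $\chi_i(u_i)=1$, whose supports are small, disjoint and avoid $e$. Put

$$Y_{i,r}=\int\chi_i(u)\{G(u)-G(e)\}\,\lambda_r(du).$$

These variables converge in $L^2$ to the corresponding integrals against $\lambda$. If the supports are small enough, the limits are linearly independent. The Gaussian vectors $(Y_{1,r},\dots,Y_{N,r})$ then have uniformly bounded densities for large $r$. On the event defining $E_r$, each $Y_{i,r}\ge0$ and $\sum_iY_{i,r}\le Y_r$. Hence $E_r\le Cr^{-N}$, contrary to (3.10).

*Step 5. The contradiction.*

Let $B$ be a closed ball about $e$ that misses $\operatorname{supp}\lambda$. Then $\int_B(\Gamma_u-\Gamma_e)\,d\lambda_r$ converges in $\mathcal H$ to

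$$h_0=h-\int(\Gamma_u-\Gamma_e)\,d\lambda .$$

By (2.2), the map $\Gamma_u-\Gamma_e\mapsto e^{i\omega'(u-e)}-1$ extends to an isometry into $L^2(\Delta)$. The integrals $\int_B|u-e|^2d\lambda_r$ are bounded and $\lambda_r\to0$ vaguely on $B\setminus\{e\}$, so $\int_B|u-e|^3d\lambda_r\to0$. Thus, for each $\omega$,

$$\int_B\{e^{i\omega'(u-e)}-1\}\,d\lambda_r=i\omega'd_r-\tfrac12\omega'Q_r\omega+o(1),$$

with vectors $d_r$ and bounded matrices $Q_r$. Along a subsequence, $Q_r\to Q$ and the left side converges $\Delta$-almost everywhere. A set of full $\Delta$-measure spans $\mathbb R^k$, so $d_r$ converges to some $d$.

The image of $h_0$ is therefore $i\omega'd-\frac12\omega'Q\omega$. Because $H<1$, we have $\int_1^\infty\rho^{1-2H}d\rho=\infty$, and such a polynomial lies in $L^2(\Delta)$ only if it vanishes almost everywhere. So $h_0=0$, and

$$h=\sum_{i=1}^Nc_i(\Gamma_{u_i}-\Gamma_e),\qquad N\ge1,\quad c_i>0,\quad u_i\in T(h)\setminus\{e\}.$$

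If $u_1\ne0$, take $w=u_1$. By homogeneity, the second difference of $F$ at $u_1$ with step $tw$ is $O(t^2)$. If $u_1=0$, take $w\ne0$ with $F(w)$ and $F(-w)$ finite, as Step 1 allows. The second difference is then $O(t^{1+H})$.

In both cases it is $o(t^{2H})$. By (3.11), $h+F$ has a negative second difference at its minimizer $u_1$ for small $t$. This is impossible. $\square$

**4. Discussion and examples.** Suppose first that $f(z,\cdot)$ is Lipschitz near $0$, with a square integrable constant, and is a.s. directionally differentiable at $0$. Then A.2 and the convergence in A.3 hold with $H=1$ and $\kappa=0$ [van der Vaart (1998), Example 19.7, Theorem 19.28 and Corollary 19.35]. The process $G$ has the covariance of the directional derivatives $f'(z,0;w)$, and need not be linear. If its increments are nondegenerate, Theorems 3.2 and 3.3 cover every normalization $\delta_n\to0$.

If $f(z,\cdot)$ is also a.s. differentiable at $0$ and its gradient has nonsingular covariance, then $G$ is linear. By Theorem 3.4(b), $n^{1/2}\bar v_n$ has a nontrivial limit law exactly when

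$$\lim_{t\downarrow0}t^{-2}\{\vartheta(t\zeta)-\vartheta_0\}$$

exists, is finite for all $\zeta$ and is not identically zero. (Monotonicity of $\vartheta(t\zeta)$ in $t$ allows the passage from $t=n^{-1/2}$ to general $t$.) Second-order perturbation analysis of $(\mathcal P_0)$, which Shapiro (1989) used as a method of proof, thus gives a necessary condition as well.

Now add Assumptions B.1–B.5 of that paper: smooth data, the Mangasarian–Fromovitz condition and second-order sufficiency. Suppose that the critical cone $C$ is not $\{0\}$, and let $q(w)$ be the maximum of the Hessian forms of the Lagrangian over all multipliers. By Rockafellar (1988), $\Phi(\delta\,\cdot)/\delta^2$ epi-converges to $F=\frac12q+\iota_C$. By Lemma 3.3, $n^{1/2}\bar v_n\Rightarrow\mu_F$.

This limit is normal *if and only if $C$ is a linear space and $q$ is a quadratic form on it*, whether or not the multiplier is unique. Sufficiency is clear. For necessity, the proof of Theorem 3.5(a) shows that $\mu_F=\mu_{F_2}$, where $F_2(w)=\frac12w'M^+w+\iota_{\operatorname{range}M}(w)$. For linear noise the hull is the closed convex hull, so Proposition 2.3 gives $F\ge F_2$, with equality $\mu_F$-almost everywhere. Since $C$ is closed and $q$ is continuous, $F=F_2$.

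Next consider the maximum score estimator of Manski (1975), with

$$f(z,v)=-y\,1\{u+x'v\ge0\},\qquad z=(y,u,x),\quad y=\pm1 .$$

Assume A.1 and $E|x|<\infty$. Let $u$ have a uniformly bounded conditional density $p(\cdot\mid x)$ that is continuous at $0$. Suppose that the measure $\pi(dx)=p(0\mid x)P(dx)$ is nonzero and gives no mass to hyperplanes through the origin.

The increments of $f$ over $\{|v|\le\delta\}$ form a VC class whose envelope is bounded by $1$ and has second moment $O(\delta)$. Hence A.2 and A.3 hold with $H=\frac12$ and $\kappa=1$ [van der Vaart and Wellner (1996), Theorems 2.14.1 and 2.11.22], and

$$\operatorname{Var}\{G(w_1)-G(w_2)\}=\int|x'(w_1-w_2)|\,\pi(dx).$$

So our B.1 and B.2 hold. Moreover, $G$ is rich if the lines through the origin and the support points of $\pi$ are dense.

For $k=1$, Theorem 3.4(a) identifies the domain of attraction of Chernoff's distribution. A scaled Chernoff law is the limit under some admissible normalization exactly when $\Phi(\delta w)/U(\delta)$ epi-converges to $w^2$, for some $U$ regularly varying with index $2$.

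In any dimension, Theorem 3.5(b) excludes a nontrivial normal limit for every regression function, feasible set and admissible normalization. This is not a consequence of slow convergence. If $x$ is bounded, $S$ is a ball about $0$ and $E(y\mid u,x)=\operatorname{sign}(u)\min(|u|,1)^{1/2}$, then $\Phi(v)\sim\frac23\int|x'v|^{3/2}d\pi$. In that case $n^{1/2}\bar v_n$ converges to a law that has tails of Gaussian order and is not normal.

The two parts of Theorem 3.4 describe different conditions. Let $S$ be a small $\ell_1$ ball in the plane, and let

$$\Phi(v)=(|v_1|+|v_2|)^2+|v_1v_2|(1+\sin\log|v|),\qquad v\in S.$$

Then $\vartheta(\zeta)-\vartheta_0=-\frac14\max(\zeta_1^2,\zeta_2^2)$ for small $\zeta$, so under linear noise $n^{1/2}\bar v_n$ converges. Under rich noise with $H=\frac12$, condition (3.1) forces $\delta_n\asymp n^{-1/3}$, and no cluster point of $F_n$ is a profile. No admissible normalization then gives a nontrivial limit.

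Finally, let $\psi_n^*$ be the objective for a bootstrap sample, and let $v_n^*$ minimize it with the accuracy of (2.1). Define $\nu_n^*$ and $G_n^*$ from $\psi_n^*-\psi_n$ in the way that $\nu_n$ and $G_n$ were defined from $\psi_n-\varphi$.

THEOREM 4.1. *Suppose that A.1–A.3, B.1 and B.2 hold, that $\delta_n$ is admissible, and that $\bar v_n/\delta_n$ has a nontrivial limit law $\mu$. Suppose that $\nu_n^*$ satisfies A.2 and that, given the data, $G_n^*\Rightarrow G$ in probability. Then the conditional law of $(v_n^*-\bar v_n)/\delta_n$ converges in probability to $\mu$ if and only if $\mu$ is normal. In particular, it never does so when $H<1$.*

PROOF. Let $G^*$ be an independent copy of $G$. The proof of Theorem 3.2, applied also to $G_n+G_n^*$, gives

$$(G_n,G_n^*,\bar v_n/\delta_n,v_n^*/\delta_n)\Rightarrow(G,G^*,T_F(G),T_F(G+G^*)).$$

By (3.6), the last component has the law of $2^\gamma X$. If the bootstrap is consistent, this law is $\mu*\mu$. By Theorem 3.3, $X$ has a finite covariance matrix, which is nonzero because $G(X)\le0$. Comparing moments gives $\gamma=\frac12$ and $EX=0$. Iterating the identity and applying the central limit theorem shows that $\mu$ is normal.

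Conversely, if $\mu$ is normal, then $H=1$ and $T_F(G)=-MZ$ by Theorem 3.5. Hence $(v_n^*-\bar v_n)/\delta_n=-MZ_n^*+o_p(1)$, where $Z_n^*$ is formed from $G_n^*$. Consistency follows. $\square$

The comparison of variances in this proof was used for the Grenander estimator by Kosorok (2008). Failure of the bootstrap in the classical cube root case is well known; see Cattaneo, Jansson and Nagasawa (2020). Theorem 4.1 also covers rough problems with rate $n^{-1/2}$, where variances give no obstruction.

Two situations lie outside our classification. One is the Poisson regime of indicator integrands, where $n\delta_n$ stays bounded. The other is normalization at different rates in different directions [Radchenko (2008)]. There Theorem 3.1 still applies if the rescaled noise has a continuous limit with the uniqueness property of Proposition 2.1, but that property often fails.
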